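\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs,fullpage,times}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\greedy}{\textsc{Greedy}}
\newcommand{\feature}{\textsc{Feature}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{\bf Computational Limits of Local Planning\\ with Misspecified Linear Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
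\maketitle

\begin{abstract}
Suppose that the Q-function of every policy in a discounted Markov decision process is within $\epsilon$ of a linear function of $d$ features, and let $H$ be the effective horizon. \citet{yin} showed that local access to a simulator suffices to reach sub-optimality $\tilde\cO(\epsilon\sqrt d H)$. Their query cost hardly depends on the number of actions, but their running time is linear in it, because they examine every action at every visited state. We show that a fast routine for computing greedy actions cannot replace this enumeration. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time planner with a fixed polynomial query cost guarantees sub-optimality $\epsilon d^{3/4-\xi}H$ for any $\xi>0$, even if it receives the code of an exact polynomial-time greedy routine. The proof uses list decoding to build an action set on which every linear function is easy to maximize, although the informative actions are hard to find. When the greedy routine is an oracle, we prove unconditionally that the best sub-optimality at polynomial cost is $\Theta(\epsilon Hd/\log d)$. We also determine the trade-off between sub-optimality, oracle calls and the number of actions, up to the square root of the logarithm of the query cost.
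\end{abstract}

\section{Introduction}\label{sec:intro}

A planner that works with a simulator spends two resources, queries and computation. \citet{yin} showed that both can be made independent of the number of states under \emph{local access}, where the simulator can be restarted only from states that have already been seen. They assume that the Q-function of every policy is within $\epsilon$ of a linear function of $d$ features. With $H=1/(1-\gamma)$, their algorithm \textsc{Confident MC-Politex} has sub-optimality $\tilde\cO(\epsilon\sqrt dH)$. Up to logarithmic factors, no planner with polynomial query cost does better \citep{capi}.

The number of actions $|\cA|$ enters the two costs very differently. The query cost grows at most logarithmically with it, while the computational cost grows linearly. Actions are enumerated for two purposes. One is policy improvement, which in its greedy form is a linear optimization problem. It has a fast solution for many exponentially large action sets, such as paths and matchings with additive features. The other is the \emph{uncertainty check}, which searches each visited state for an action whose feature vector is poorly covered by the current core set. This amounts to maximizing a convex quadratic function.

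It is natural to hope that a planner needs nothing beyond the greedy step. We formalize this as follows.

\begin{definition}[Greedy access]\label{def:access}
A planner has greedy access if it can call two routines at any state $s$ that it has seen. \feature$(s,a)$ returns $\phi(s,a)$. \greedy$(s,\theta)$ returns an action maximizing $\theta^\top\phi(s,\cdot)$ and its feature vector, with ties resolved by a deterministic rule that belongs to the instance. In the \emph{program model} the planner receives the code of both routines. In the \emph{oracle model} it can only call them.
\end{definition}

\citet{tkachuk} implemented an approximate uncertainty check with $2d$ greedy calls, and the factor $\sqrt d$ in the sub-optimality became $d$. It was not known whether any such loss is necessary. Hardness of the uncertainty check would not decide this, since a planner need not perform the check, and it can use the rewards it observes to guide its search.

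Our results are the following.
\begin{itemize}
\item In the program model, we prove that sub-optimality $\epsilon d^{3/4-\xi}H$ is out of reach for polynomial-time planners with a fixed polynomial query cost, unless $\mathrm{NP}=\mathrm{RP}$. Thus there is a polynomial gap between statistical and computational accuracy under exactly the assumptions of \citet{yin}.
\item In the oracle model, we prove that $T$ simulator queries and $N$ oracle calls force sub-optimality
\[
\Omega\left(\epsilon H\sqrt{\frac{d}{\log T}}\sqrt{\frac{\min\{d,\log|\cA|\}}{\log N}}\right).
\]
The first square root is the known statistical limit, and the second is the price of not enumerating. A deterministic planner has sub-optimality $\tilde\Omega(\epsilon dH)$ until its cost is linear in $|\cA|$.
\item We give two new uncertainty checks. One matches the displayed bound up to $\cO(\sqrt{\log T})$. The other matches it up to a constant for polynomial budgets and unrestricted action sets.
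\end{itemize}

\section{Related work}\label{sec:related}

Table~\ref{table:comparison} lists the closest results. We group the literature by the way the planner reaches the actions.

\begin{table}[ht]
\centering
\caption{Sub-optimality at polynomial query cost under approximate $Q_\pi$-realizability. The last row takes all budgets to be polynomial in $d$. $\dag$: \citet{tkachuk} obtain better bounds for product action sets with additive features.}\label{table:comparison}
\begin{tabular}{ccc}
\toprule
Upper bounds & Computation & Sub-optimality\\
\midrule
\citet{yin,capi} & linear in $|\cA|$ & $\tilde\cO(\epsilon\sqrt dH)$\\
\citet{tkachuk} $\dag$ & polynomial, oracle & $\tilde\cO(\epsilon dH^2)$\\
\textbf{Theorem~\ref{thm:upper}} & polynomial, oracle & $\cO(\epsilon H\min\{\sqrt{d\log|\cA|},\,d/\log d\})$\\
\midrule
Lower bounds & Computation & Sub-optimality\\
\midrule
\citet{capi} & unlimited & $\tilde\Omega(\epsilon\sqrt dH)$\\
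\textbf{Theorem~\ref{thm:np}} & polynomial, program & $\epsilon d^{3/4-\xi}H$ if $\mathrm{NP}\ne\mathrm{RP}$\\
\textbf{Theorem~\ref{thm:oracle}} & polynomial, oracle & $\Omega(\epsilon Hd/\log d)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Enumerable actions}
The amplification of $\epsilon$ by $\sqrt d$ was identified by \citet{du} and \citet{lsw}. Their lower bounds use the misspecification to erase small inner products from the rewards, and ours do too. \citet{capi} proved the discounted version. They also introduced confident approximate policy iteration (CAPI), which attains the optimal error with a deterministic policy. Our upper bounds use the CAPI update, together with the restarts and the virtual policy iteration argument of \citet{yin}.

\paragraph{Oracle model}
The greedy oracle was brought to local planning by \citet{tkachuk}. Hiding a long vector from an optimization oracle is the classical way to show that the diameter of a convex body is hard to approximate \citep{bf,brieden}. Theorem~\ref{thm:oracle} combines this idea with the erasure of rewards and tracks the number of actions. A loss linear in $d$ also occurs in the optimization of approximately convex functions \citep{risteski}. Our Gaussian check uses random directions as linear Thompson sampling does \citep{agrawal}, along with a standard update for optimal designs \citep{todd}. Our volume check builds a polytope from the epsilon-net theorem, an idea found in \citet{naszodi}.

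\paragraph{Program model}
Planning is computationally hard when only the optimal value functions are linear \citep{kane22,kane23}, or only those of a restricted policy class \citep{karimi}. Those instances have few actions, and with few actions the assumption studied here makes planning easy. Hardness results for quadratic maximization \citep[see][]{bhattiprolu} bear on the uncertainty check but not on arbitrary planners. The use of list decoding to recover a witness from a weak approximation of its encoding goes back to \citet{gl} and \citet{ks}, and our decoder is in the spirit of the soft decoders of \citet{gs00}. The new step is to make the decoder serve as the exact greedy routine of a planning problem whose rewards reveal nothing.

\section{Preliminaries}\label{sec:prelim}

A Markov decision process (MDP) has a countable state space $\cS$, a finite action space $\cA$, rewards $r(s,a)\in[0,1]$, a transition kernel, an initial state $\rho$ and a discount factor $\gamma\in(0,1)$. We write $V_\pi$ and $Q_\pi$ for the value functions of a stationary policy $\pi$, and $V^*$ for the optimal value function. Unless indicated otherwise, norms are Euclidean and logarithms are natural. Throughout,
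\[
H=\frac1{1-\gamma},\qquad L=\min\{d,\log|\cA|\}.
\]

\paragraph{Linear function approximation}
The features $\phi:\cS\times\cA\to\R^d$ satisfy the two assumptions of \citet{yin}.

\begin{assumption}[Bounded features]\label{asm:bounded}
Every feature vector has $\|\phi(s,a)\|\le1$.
\end{assumption}

\begin{assumption}[Approximate $Q_\pi$-realizability]\label{asm:real}
Each policy $\pi$ has a vector $w_\pi$ with $\|w_\pi\|\le b$ and $\sup_{s,a}|Q_\pi(s,a)-w_\pi^\top\phi(s,a)|\le\epsilon$.
\end{assumption}

\paragraph{Planners}
A planner knows $\cA,d,\gamma,b,\epsilon$ and $\rho$, and it has greedy access. A \emph{query} submits a previously seen state and an action to the simulator, which returns the reward and a sampled next state. The simulator is a black box in both models. A \emph{call} is a use of \feature\ or \greedy. In the program model all numbers are rational and time is counted in bit operations. In the oracle model we allow real arithmetic.

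The planner outputs a policy $\pi$ in the form of a procedure that samples an action at a given state, and this procedure also has greedy access. The planner's costs include one run of the procedure at $\rho$. We call the result of that run the \emph{final action}. The planner is \emph{$\kappa$-sound} on a set of instances if, on each of them, $V^*(\rho)-V_\pi(\rho)\le\kappa$ with probability at least $1/2$.

\section{Hard instances and algorithm}\label{sec:construction}

All our hard instances have the same simple form.

\paragraph{One-state instances}
Take vectors $x_a\in\R^{d-1}$ with $\|x_a\|\le1$, a vector $w$ with $\|w\|\le1/2$, and an action $a^*$ with $\Delta:=w^\top x_{a^*}>0$. The MDP has the single state $\rho$, and
\begin{equation}\label{eq:instance}
\phi(\rho,a)=\tfrac12(x_a,1),\qquad
r(\rho,a)=\begin{cases}\frac12+w^\top x_a&\text{if $a=a^*$ or $|w^\top x_a|>\epsilon$},\\ \frac12&\text{otherwise}.\end{cases}
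\end{equation}
The last coordinate of $\theta$ does not affect which actions are greedy, so in these instances we regard $\theta$ as a vector in $\R^{d-1}$. We call an action \emph{silent} if its reward is $1/2$. The \emph{null simulator} answers every query with reward $1/2$.

\begin{lemma}\label{lem:onestate}
The instance~\eqref{eq:instance} satisfies Assumptions~\ref{asm:bounded} and~\ref{asm:real} with $b=3H$. If a planner is $\kappa$-sound on it with $\kappa<\Delta H/2$, then its final action is non-silent with probability at least $1/4$.
\end{lemma}

The proof is in Appendix~\ref{apx:onestate}.

\subsection{An action set built from a formula}\label{sec:formula}

Fix an integer $c\ge1$ and $\xi\in(0,1/4)$. Let $\Psi$ be a 3-CNF formula with $n$ variables and at most $n$ clauses, where $n$ is sufficiently large. Any formula takes this form after adding unused variables. Set
\[
D=n^{\lceil1/\xi\rceil},\quad d=D^2+1,\quad \ell=\lceil\log_2(20d(d^c+1))\rceil,\quad k=n+2\ell,\quad\Lambda=48\ell .
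\]
Let $\beta$ be the smallest number of the form $2^i$, $i\in\mathbb Z$, that is at least $6\ell\sqrt{k\Lambda/D}$, and let $\epsilon=10\beta\ell/D$. Since $\ell=\cO(\log n)$, we have $\epsilon=\cO(\sqrt n\log^3n)\,d^{-3/4}$. Also $d^\xi\ge n^2$. Hence, for large $n$,
\begin{equation}\label{eq:epsrange}
\beta\le1\qquad\text{and}\qquad d^{-3/4}\le\epsilon\le d^{-3/4+\xi}/5 .
\end{equation}

\paragraph{The code}
Let $\F$ be the field with $2^\ell$ elements, and fix distinct $\alpha_1,\dots,\alpha_D\in\F$. For each pair $\{\sigma,\sigma+1\}\subset\F$, independently draw a uniform $u_\sigma\in\{\pm1\}^D$ and set $u_{\sigma+1}=-u_\sigma$. A \emph{message} is a polynomial
\[
f(X)=\sum_{i=0}^{2\ell-1}f_iX^i+\sum_{i=1}^ny_iX^{2\ell+i-1},\qquad f_i\in\F,\quad y\in\{0,1\}^n .
\]
It is \emph{valid} if $y$ satisfies $\Psi$. Its codeword is $u(f)=(u_{f(\alpha_1)},\dots,u_{f(\alpha_D)})\in\{\pm1\}^{D^2}$, which has norm $D$.

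\paragraph{The actions}
There are two kinds.
\begin{itemize}
\item Every message $f$ is an action. We set $x_f=u(f)/D$ if $f$ is valid, and $x_f=0$ otherwise.
\item Let $\cZ$ consist of the vectors $e/\lceil\sqrt i\,\rceil$, where $e\in\{0,\pm1\}^{D^2}$ has exactly $i\ge1$ nonzero entries. Every $z\in\cZ$ is an action, called a \emph{decoy}, and $x_z=\beta z$.
\end{itemize}
Each valid message $f^*$ gives an instance~\eqref{eq:instance} with $a^*=f^*$, $w=u(f^*)/(2D)$ and $\Delta=1/2$. The features do not depend on $f^*$.

\subsection{A planner with greedy access}\label{sec:planner}

For the upper bounds, assume $0<\epsilon\le1$ and put $B=2+b/\epsilon$. For a set $\cC$ of state-action pairs, define
\[
P(\cC)=\{\theta\in\R^d:\ \|\theta\|_\infty\le B,\ \ |\theta^\top\phi(s,a)|\le1\text{ for all }(s,a)\in\cC\}.
\]

\begin{definition}[Good state]
A state $s$ is $R$-good for $\cC$ if $|\theta^\top\phi(s,a)|\le R$ for all $\theta\in P(\cC)$ and $a\in\cA$.
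\end{definition}

A \emph{check} maintains a core set $\cC$, which is initially empty. Given a state, it either accepts and leaves $\cC$ unchanged, or rejects and updates $\cC$. Both of our checks have a parameter $M\ge3$. Their sample sizes are given in Appendix~\ref{apx:upper}.

\paragraph{Gaussian check}
This check has $R=8\sqrt{dL/\log M}$. It keeps a matrix $\Sigma$, initially $I/(dB^2)$. At a state $s$ it calls \greedy$(s,\theta)$ for $\tilde\cO(M)$ independent vectors $\theta\sim\mathcal N(0,\Sigma^{-1})$. If some returned action $a$ has a feature vector $\phi$ with $\phi^\top\Sigma^{-1}\phi>4d$, it takes the first such action, adds $(s,a)$ to $\cC$, replaces $\Sigma$ by $(d\Sigma+\phi\phi^\top)/(d+1)$, and rejects. Otherwise it accepts.

\paragraph{Volume check}
This check has $R=12d/\log M$. It keeps a set $S$ of states, initially empty, and works with the polytope $\cK=P(S\times\cA)$. Let $x(\theta)$ maximize $\theta^\top x$ among the scaled coordinate vectors $\pm e_i/B$ and the vectors $\pm\phi(s,a)$ with $s\in S$, $a\in\cA$. Computing $x(\theta)$ takes $2|S|$ greedy calls, and it gives a separation oracle for $\cK$.

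At a state $s$, the check draws uniform points $\theta\in\cK$. It accepts if the fraction with $\max_a|\theta^\top\phi(s,a)|>1$ is at most $1/(8M)$. Otherwise it adds $s$ to $S$, rebuilds $\cC$, and rejects. To rebuild $\cC$, it draws uniform points $\theta$ from the new $\cK$ and keeps the state-action pair behind each $x(\theta)$ that comes from a feature vector.

\paragraph{Policy iteration}
Let $\eta=6\epsilon R$, and let $\pi_0$ play one fixed action. Given $w_k$, the CAPI update of \citet{capi} is
\begin{equation}\label{eq:update}
\pi_k(s)=\begin{cases}a^+&\text{if }w_k^\top\phi(s,a^+)>w_k^\top\phi(s,\pi_{k-1}(s))+2\eta,\\ \pi_{k-1}(s)&\text{otherwise},\end{cases}
\end{equation}
where $a^+$ is the action returned by \greedy$(s,w_k)$. Evaluating $\pi_k(s)$ takes $k+1$ calls. Algorithm~\ref{alg:main} combines this update with either check.

\begin{algorithm}[ht]
\caption{Confident policy iteration with greedy access}\label{alg:main}
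\begin{algorithmic}[1]
\STATE \textbf{Input:} a check, and integers $K,m,n,U$.
\STATE In every rollout below, check each state before the policy acts in it. After a rejection, restart from line 3. Give up at rejection number $U+1$.
\FOR{$k=1,\dots,K$}
\STATE For each $z\in\cC$, run $m$ rollouts that begin with the pair $z$ and then follow $\pi_{k-1}$ for $n$ steps. Let $q_z$ be their mean discounted return.
\STATE Let $w_k$ minimize $\max_{z\in\cC}|w^\top\phi(z)-q_z|$ over $\|w\|_\infty\le b$, to additive accuracy $\epsilon$ (take $w_k=0$ if $\cC$ is empty).
\STATE Define $\pi_k$ by~\eqref{eq:update}.
\ENDFOR
\STATE Run $m$ rollouts of $\pi_K$ from $\rho$ for $n$ steps.
\STATE \textbf{return} $\pi_K$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical guarantees}\label{sec:guarantees}

Our main theorem concerns the program model.

\begin{theorem}[Hardness in the program model]\label{thm:np}
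Fix an integer $c\ge1$, a number $\xi\in(0,1/4)$ and a rational $\gamma\in(0,1)$. There is a family of one-state MDPs with the following properties.
\begin{itemize}
\item[(i)] Each member satisfies Assumptions~\ref{asm:bounded} and~\ref{asm:real} with $b=3H$ and $d^{-3/4}\le\epsilon\le d^{-3/4+\xi}/5$, and has $\log|\cA|=\cO(d)$.
\item[(ii)] Each member comes with exact deterministic programs for \feature\ and \greedy. They have length $\poly(d)$ and run in time polynomial in $d$ and the length of their input.
\item[(iii)] If a randomized planner that receives these programs runs in time $\poly(d)$, makes at most $d^c$ queries and is $(H/5)$-sound on the family, then $\mathrm{NP}=\mathrm{RP}$.
\end{itemize}
In particular, unless $\mathrm{NP}=\mathrm{RP}$, no such planner guarantees sub-optimality $\epsilon d^{3/4-\xi}H$.
\end{theorem}

Appendix~\ref{apx:np} contains the proof. The next result, proved in Appendix~\ref{apx:oracle}, needs no complexity assumption.

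\begin{theorem}[Lower bounds in the oracle model]\label{thm:oracle}
Fix $d$, $\cA$, $\gamma$ and $\epsilon>0$, and let $100\le T\le N$. Suppose that a planner makes at most $T$ queries and $N$ calls, and is $\kappa$-sound on all instances~\eqref{eq:instance}.
\begin{itemize}
\item[(a)] If $d\le N$ and $8\log N\le L$, then
\[
\kappa\ge\frac H{40}\min\left\{1,\ \epsilon\sqrt{\frac{dL}{\log T\,\log N}}\right\}.
\]
This remains true if a call may also sample an action with probability proportional to $\exp(\theta^\top\phi(s,a))$.
\item[(b)] If the planner and its output are deterministic, $8\log N\le d$ and $N+T+2\le|\cA|$, then
\[
\kappa\ge\frac H{16}\min\left\{1,\ \frac{\epsilon d}{\sqrt{\log T\,\log N}}\right\}.
\]
\end{itemize}
\end{theorem}

The corresponding upper bounds are proved in Appendix~\ref{apx:upper}.

\begin{theorem}[Upper bounds in the oracle model]\label{thm:upper}
Let Assumptions~\ref{asm:bounded} and~\ref{asm:real} hold with $0<\epsilon\le1$, and let $\delta\in(0,1)$. With suitable parameters, Algorithm~\ref{alg:main} has the following guarantees with probability at least $1-\delta$.
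\begin{itemize}
\item[(a)] With the Gaussian check and $3\le M\le e^L$,
\[
V^*(\rho)-V_{\pi_K}(\rho)\le208\,\epsilon H\sqrt{dL/\log M}.
\]
It makes $\tilde\cO(d^2H^4/\epsilon^2)$ queries and $\tilde\cO((M+H)d^2H^4/\epsilon^2)$ calls.
\item[(b)] With the volume check and $3\le M\le e^d$,
\[
V^*(\rho)-V_{\pi_K}(\rho)\le312\,\epsilon Hd/\log M .
\]
\end{itemize}
In both cases the numbers of queries, calls and arithmetic operations are $\poly(M,d,H,\frac1\epsilon,\log B,\log\frac1\delta)$.
\end{theorem}

\paragraph{Query and computational costs}
On the family in Theorem~\ref{thm:np}, any query cost that is polynomial in $d$, $H$, $1/\epsilon$, $b$ and $\log|\cA|$ is at most $d^c$ for some $c$. This covers the query costs of all algorithms in Table~\ref{table:comparison}. The order of quantifiers matters. The query exponent $c$ is fixed first, the degree of the running time of \greedy\ depends on $c$, and the planner may then take any polynomial amount of time.

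In the oracle model, suppose that $|\cA|\le e^d$ and that we want sub-optimality $C\epsilon\sqrt dH<H/40$ with $C\ge1$. Theorem~\ref{thm:oracle}(a) shows that a budget $N\ge\max\{T,d\}$ must be at least $|\cA|^{\Omega(1/(C^2\log T))}$. Conversely, Theorem~\ref{thm:upper}(a) with $M=|\cA|^\alpha$ lowers the factor $|\cA|$ in the running time of \citet{yin} to $|\cA|^\alpha$, with $C=\cO(\alpha^{-1/2})$. Theorem~\ref{thm:oracle}(b) shows that this saving needs randomization when $d$ is large compared with $C^2\log^2|\cA|$.

\paragraph{Sub-optimality}
On the family in Theorem~\ref{thm:np}, \textsc{Confident MC-Politex} has sub-optimality $\tilde\cO(d^{-1/4+\xi})H$, which tends to zero. Unless $\mathrm{NP}=\mathrm{RP}$, a polynomial-time planner with the same query budget cannot even guarantee $H/5$.

In the oracle model, let $H$, $1/\epsilon$ and $\log B$ be polynomial in $d$, with $b\ge3H$ and $\epsilon\le(\log d)/d$. Theorem~\ref{thm:oracle}(a) with $|\cA|\ge e^d$ and Theorem~\ref{thm:upper}(b) with $M=d$ show that the best sub-optimality at polynomial cost is $\Theta(\epsilon Hd/\log d)$, with a constant that depends on the degree of the polynomial. The extra $\sqrt d$ of \citet{tkachuk} is therefore necessary up to logarithms, while their second factor of $H$ is not.

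Because the hard instances have one state, the lower bounds also hold with a generative model, and for noiseless misspecified linear bandits.

\paragraph{Proof sketch}
We outline the proof of Theorem~\ref{thm:np}.

\paragraph{Step 1: Greedy actions are easy to compute}
In every direction $\theta$, some decoy scores about $\beta\|\theta\|$, where $\beta\approx d^{-1/4}$. A valid message can beat the decoys only if its codeword has correlation at least about $\beta$ with $\theta$. At that correlation the code can be list decoded. The greedy program decodes $\theta$, tests each candidate against $\Psi$, and compares the valid ones with the best decoy. It never needs to solve $\Psi$, because any direction in which a witness wins already contains that witness in decodable form.

\paragraph{Step 2: Rewards reveal nothing}
We choose the low-order coefficients of $f^*$ at random. Any fixed unit vector then has correlation $\tilde\cO(d^{-1/2})$ with $u(f^*)$, except with probability below $d^{-c}/20$. Decoys have length at most $\beta$, so a misspecification of about $\beta d^{-1/2}\approx d^{-3/4}$ silences every decoy that the planner tries.

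\paragraph{Step 3: A planner finds a witness}
Until it touches a valid message, the planner almost certainly behaves as it would with the null simulator. A sound planner must find a non-silent action, so it touches a valid message even when run with the null simulator. That run requires no knowledge of $f^*$, and it produces a satisfying assignment.

\section{Conclusion}

Under approximate $Q_\pi$-realizability, the accuracy of \citet{yin} cannot be kept when enumeration is replaced by efficient greedy steps. The exponent of $d$ in the sub-optimality rises from $1/2$ to exactly $1$ in the oracle model, and to at least $3/4$ in the program model if $\mathrm{NP}\ne\mathrm{RP}$. Three questions remain open. We do not know where in $[3/4,1]$ the exponent of the program model lies. We do not know whether a single family of polynomial-time programs is hard for all polynomial query budgets at once. Finally, a factor $\sqrt{\log T}$ separates our oracle bounds for action sets of intermediate size.

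\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:onestate}}\label{apx:onestate}

The features have norm at most $1$. The rewards lie in $[0,1]$ because $|w^\top x_a|\le1/2$. For every policy, $Q_\pi(\rho,a)=r(\rho,a)+\gamma V_\pi(\rho)$, and $r(\rho,a)$ is within $\epsilon$ of $\frac12+w^\top x_a$. So Assumption~\ref{asm:real} holds with $w_\pi=2(w,\frac12+\gamma V_\pi(\rho))$, whose norm is at most $1+2H\le3H$.

The value of a policy is $H$ times its expected reward, and the largest reward is at least $\frac12+\Delta$. A policy that gives probability at least $1/2$ to silent actions therefore has sub-optimality at least $\Delta H/2>\kappa$. Hence, with probability at least $1/2$, the planner outputs a policy that gives probability more than $1/2$ to non-silent actions. \qed

\section{Proof of Theorem~\ref{thm:np}}\label{apx:np}

We use the notation of Section~\ref{sec:formula}. The choice of $\ell$ ensures $2^\ell\ge\max\{81,2D\}$ and $\sum_{i\le D^2}1/i\le\ell$. We split vectors $\theta\in\R^{D^2}$ into blocks $\theta_1,\dots,\theta_D\in\R^D$.

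\subsection{The inner code}

\begin{lemma}\label{lem:inner}
With probability at least $1/2$ over the vectors $u_\sigma$,
\begin{equation}\label{eq:inner}
\sum_{\sigma\in S}(v^\top u_\sigma)^2\le\Lambda D\|v\|^2\qquad\text{for all $v\in\R^D$ and all $S\subset\F$ with $|S|\le D$}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a representative of each pair $\{\sigma,\sigma+1\}$. Any $D$ representatives give a $D\times D$ matrix $W$ of independent signs. Take a $\frac14$-net of the unit sphere with at most $9^D$ points. Then $\|W\|_{\rm op}\le2\max z^\top Wv$, where $z$ and $v$ range over the net. For fixed unit vectors, Hoeffding's inequality gives $\PP(z^\top Wv>\sqrt{6D\ell})\le e^{-3D\ell}$.

A union bound over the representatives and the net has total probability at most $2^{\ell D}81^De^{-3D\ell}\le(4/e^3)^{\ell D}\le1/2$. Outside this event, every such $W$ has $\|W\|_{\rm op}^2\le24D\ell$. Any $S$ as in~\eqref{eq:inner} is contained in $D$ pairs, and the two members of a pair contribute equally.
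\end{proof}

The family in the theorem consists of the instances of Section~\ref{sec:formula} for all satisfiable $\Psi$, all inner codes satisfying~\eqref{eq:inner}, and all valid $f^*$. Property (i) follows from Lemma~\ref{lem:onestate}, from~\eqref{eq:epsrange}, and from $|\cA|\le3^{D^2}+2^{2\ell^2+n}$.

Assume~\eqref{eq:inner} from now on. Call $\sigma$ \emph{heavy} for $v\in\R^D$ if $(v^\top u_\sigma)^2>\Lambda\|v\|^2$. Fewer than $D$ symbols are heavy for any $v$, since $D$ heavy symbols would violate~\eqref{eq:inner}.

\subsection{The greedy program}

Both programs contain $\Psi$ and the table of the vectors $u_\sigma$, which has $2^\ell D=\poly(d)$ entries. The program for \feature\ follows directly from the definition. For \greedy\ we use list decoding of Reed--Solomon codes.

\begin{lemma}[\citealp{sudan,gs99}]\label{lem:sudan}
Given $i$ distinct points of $\F^2$ and an integer $k\ge1$, one can list all polynomials of degree at most $k$ whose graph contains more than $2\sqrt{ki}$ of the points, deterministically and in time $\poly(i,k,|\F|)$. The points may share first coordinates.
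\end{lemma}

\begin{lemma}\label{lem:greedy}
Given a rational $\theta\in\R^{D^2}$, an action maximizing $\theta^\top x_a$ can be found deterministically in time polynomial in $d$ and the length of $\theta$.
\end{lemma}

\begin{proof}
\emph{The best decoy.} Let $t_1\ge t_2\ge\cdots$ be the absolute values of the coordinates of $\theta$. Among the vectors of $\cZ$ with $i$ nonzero entries, the best uses the $i$ largest coordinates with matching signs. Sorting therefore finds $h=\max_{z\in\cZ}\theta^\top z$ and a maximizer. For each $i$ we have $h\ge it_i/\lceil\sqrt i\,\rceil\ge\sqrt i\,t_i/2$. Summing over $i$ gives $\|\theta\|^2\le4h^2\ell$. So the best decoy has score
\begin{equation}\label{eq:decoy}
\beta h\ge\frac{\beta\|\theta\|}{2\sqrt\ell}\ge3\sqrt{\frac{k\ell\Lambda}{D}}\,\|\theta\|.
\end{equation}

\emph{The list.} For every block $j$ and every $\sigma$ that is heavy for $\theta_j$, form the point $(\alpha_j,\sigma)$ with weight $|\theta_j^\top u_\sigma|$. There are $p\le D^2$ such points. Order them by weight, $\omega_1\ge\dots\ge\omega_p$, and put $\omega_{p+1}=0$. Applying~\eqref{eq:inner} in each block gives $\sum_i\omega_i^2\le\Lambda D\|\theta\|^2$. For each $i\le p$, apply Lemma~\ref{lem:sudan} to the first $i$ points, and collect all the resulting polynomials in one list.

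\emph{Messages outside the list.} Let $f$ be such a message, and let $n_i$ count the points among the first $i$ that lie on its graph. Then $n_i\le2\sqrt{ki}$ for every $i$. By summation by parts and the Cauchy--Schwarz inequality, the total weight on the graph of $f$ is
\[
\sum_{i\le p}n_i(\omega_i-\omega_{i+1})\le2\sqrt k\sum_{i\le p}\omega_i\big(\sqrt i-\sqrt{i-1}\big)\le2\sqrt k\sum_{i\le p}\frac{\omega_i}{\sqrt i}\le2\sqrt{k\ell\Lambda D}\,\|\theta\|.
\]
The blocks in which $f(\alpha_j)$ is not heavy contribute at most $\sqrt\Lambda\sum_j\|\theta_j\|\le\sqrt{\Lambda D}\,\|\theta\|$ to $\theta^\top u(f)$. Hence
\[
\theta^\top u(f)/D\le3\sqrt{k\ell\Lambda/D}\,\|\theta\|,
\]
and by~\eqref{eq:decoy} the action $f$ does not beat the best decoy. Invalid messages have score $0$ and do not beat it either.

It therefore suffices to compare the best decoy with the valid messages in the list. All the comparisons above are between rational numbers.
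\end{proof}

This proves property (ii).

\subsection{Decoys are silent}

Fix an assignment $y$ that satisfies $\Psi$. Let $f^*$ be the message with this $y$ and with independent uniform coefficients $f_0,\dots,f_{2\ell-1}$. The symbols $f^*(\alpha_1),\dots,f^*(\alpha_D)$ are then uniform and $2\ell$-wise independent.

\begin{lemma}\label{lem:silent}
Each fixed decoy is silent with probability at least $1-d2^{-\ell}$ over $f^*$.
\end{lemma}

\begin{proof}
Let $z\in\cZ$, so that $\|z\|\le1$. Put $Y_j=z_j^\top u_{f^*(\alpha_j)}$ if $f^*(\alpha_j)$ is not heavy for $z_j$, and $Y_j=0$ otherwise. Each block has fewer than $D$ heavy symbols. So $z^\top u(f^*)=\sum_jY_j$ except with probability at most $D^22^{-\ell}$.

We have $|Y_j|\le\sqrt\Lambda\|z_j\|$, and $Y_j$ is symmetric because $u_{\sigma+1}=-u_\sigma$. The moment of order $2\ell$ of $\sum_jY_j$ is the same as for independent variables with these marginals. Khintchine's inequality thus gives
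\[
\E\Big(\sum_jY_j\Big)^{2\ell}\le(2\ell\Lambda)^\ell=(96\ell^2)^\ell .
\]
By Markov's inequality, $|\sum_jY_j|>20\ell$ has probability at most $(96/400)^\ell\le2^{-\ell}$. Outside the two exceptional events,
\[
|w^\top x_z|=\frac{\beta}{2D}\,|z^\top u(f^*)|\le\frac{10\beta\ell}{D}=\epsilon .\qedhere
\]
\end{proof}

\subsection{The reduction}

Suppose that a planner as in property (iii) exists. Given $\Psi$, draw an inner code and write down the two programs. Run the planner with the null simulator and sample its final action, stopping early if it exceeds its time or query bound. Let $Z$ consist of the queried actions and the final action, if there is one. Then $|Z|\le d^c+1$. Declare $\Psi$ satisfiable if $Z$ contains a valid message. This takes polynomial time and never accepts an unsatisfiable formula.

Now let $\Psi$ be satisfiable, and condition on an inner code that satisfies~\eqref{eq:inner}. Let $p_0$ be the probability that $Z$ contains a valid message. Draw $f^*$ as in the previous subsection. The input of the planner does not depend on $f^*$, so $Z$ is independent of $f^*$. By Lemma~\ref{lem:silent}, all decoys in $Z$ are silent except with probability at most $(d^c+1)d2^{-\ell}\le1/20$. Invalid messages are always silent.

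If all actions in $Z$ are silent, then the run with the same random bits on the instance defined by $f^*$ coincides with the null run, and its final action is silent. Hence the final action on that instance is non-silent with probability at most $p_0+1/20$. On the other hand, $H/5<\Delta H/2$, so Lemma~\ref{lem:onestate} shows that this probability is at least $1/4$. Therefore $p_0\ge1/5$.

By Lemma~\ref{lem:inner}, the reduction accepts a satisfiable formula with probability at least $1/10$. Thus 3-SAT is in RP. The last sentence of the theorem follows because $\epsilon d^{3/4-\xi}H\le H/5$. \qed

\section{Proof of Theorem~\ref{thm:oracle}}\label{apx:oracle}

Let $p=d-1$, and let \greedy\ resolve ties by a fixed order on $\cA$. For $X\in\{T,N\}$ put $t_X=2\sqrt{(\log X)/p}$. If $v$ is uniform on $\{\pm p^{-1/2}\}^p$ and $\theta\ne0$ is fixed, Hoeffding's inequality gives
\begin{equation}\label{eq:tail}
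\PP\big(|\theta^\top v|\ge t_X\|\theta\|\big)\le2/X^2 .
\end{equation}

\subsection{Randomized planners}

The hypotheses imply $d\ge L>36$. So $j=\lfloor L/2\rfloor$ satisfies $0.47L\le j\le p$, and $p\ge0.97d$. Split the $p$ coordinates into $\lceil p/j\rceil\le2p/j$ blocks of size at most $j$. In each block take a $1$-net of the unit sphere with at most $3^j$ points, and let $\cZ\subset\R^p$ be the union of these nets.

Every $\theta$ has a block of norm at least $\sqrt{j/(2p)}\,\|\theta\|$, and unit vectors at distance at most $1$ have inner product at least $1/2$. With $\beta=\sqrt{32(\log N)/j}<3$, we get
\begin{equation}\label{eq:cover}
\max_{z\in\cZ}\beta\,\theta^\top z\ge\beta\sqrt{j/(8p)}\,\|\theta\|=t_N\|\theta\|.
\end{equation}
Moreover $N^2|\cZ|\le N^33^j\le e^L\le|\cA|$. We can therefore assign to each action a \emph{reference vector} $\beta z/3$ with $z\in\cZ$, using every $z$ at least $N^2$ times.

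Draw $v$ as above and, independently, a uniform action $a^*$. The hard instance has $x_{a^*}=v/3$, the reference vectors at all other actions, and
\[
w=3\Delta v,\qquad\Delta=\min\{1/6,\ \epsilon/(\beta t_T)\}.
\]
The \emph{null run} of the planner uses the reference vectors at all actions and the null simulator. It is independent of $(v,a^*)$. Consider three events concerning this run.
\begin{itemize}
\item The action $a^*$ is submitted to or returned by a call, is queried, or is the final action. This has probability at most $(N+T+1)/|\cA|\le3N^{-7}$.
\item Some submitted direction $\theta\ne0$ has $\theta^\top v\ge t_N\|\theta\|$. By~\eqref{eq:tail}, this has probability at most $2/N$.
\item Some queried or final action has a reference vector $\beta z/3$ with $|z^\top v|\ge t_T$. This has probability at most $2(T+1)/T^2$.
\end{itemize}
Suppose that none of them occurs. By~\eqref{eq:cover}, the vector $v/3$ is strictly worse than the best reference vector in every submitted nonzero direction. So each \feature\ and \greedy\ call has the same answer on the hard instance. Each queried or final action has $|w^\top x_a|\le\Delta\beta t_T\le\epsilon$ and is silent. With the same random bits, the two runs therefore coincide.

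Now allow softmax calls as well. For a given direction, the two sampling distributions agree after conditioning on the action not being $a^*$. Suppose that the direction does not trigger the second event. Then in both instances at least $N^2-1$ other actions have weight no smaller than that of $a^*$, so both distributions give $a^*$ probability at most $N^{-2}$. The samples can be coupled to differ with probability at most $N^{-2}$, which adds at most $1/N$ over the whole run.

As $N\ge T\ge100$, the final action on the hard instance is non-silent with probability less than $1/10$, on average over $(v,a^*)$. Lemma~\ref{lem:onestate} gives $\kappa\ge\Delta H/2$. Part (a) follows because
\[
\frac1{\beta t_T}=\sqrt{\frac{jp}{128\log T\,\log N}}\ge\frac1{20}\sqrt{\frac{dL}{\log T\,\log N}} .
\]

\subsection{Deterministic planners}

Here $t_N\le1$, because $4\log N\le d/2\le p$. Run the planner with the null simulator, and assign the vectors $x_a$ as they are needed.
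\begin{itemize}
\item An unassigned action receives the vector $0$ when it is submitted to \feature, queried, or chosen as the final action.
\item For a greedy call with $\theta=0$, return the first action, assigning it $0$ if it is unassigned.
\item For a greedy call with $\theta\ne0$, return the action whose vector is $t_N\theta/\|\theta\|$. If there is none, first give this vector to an unassigned action.
\end{itemize}
At most $N+T+1$ actions are assigned, so some action $a^*$ is left over.

By~\eqref{eq:tail} and a union bound, there is a unit vector $v$ with two properties. First, $\theta^\top v<t_N\|\theta\|$ for every submitted $\theta\ne0$. Second, $|v^\top x_a|\le t_T\|x_a\|$ for every queried or final action. Set $x_{a^*}=v$ and assign $0$ to the remaining actions. Put $w=\Delta v$ with $\Delta=\min\{1/2,\ \epsilon/(t_Nt_T)\}$.

On this instance, each answer to a greedy call with $\theta\neq0$ is the unique maximizer, and each queried or final action is silent. So the run we constructed is the planner's run on this instance. Lemma~\ref{lem:onestate} gives $\kappa\ge\Delta H/2$. Part (b) follows from $1/(t_Nt_T)\ge d/(8\sqrt{\log T\,\log N})$. \qed

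\section{Proof of Theorem~\ref{thm:upper}}\label{apx:upper}

Consider an adaptively chosen sequence of at most $J$ states to be checked, stopped at rejection number $U+1$. We say that the check \emph{succeeds} if it rejects at most $U$ times and every accepted state is $R$-good for the core set at that time. We first show that each check succeeds with probability at least $1-\zeta$ while keeping $|\cC|\le C_{\max}$, where $U$ and $C_{\max}$ do not depend on $J$. We then analyze the planner.

\subsection{Analysis of the Gaussian check}

Let $U=C_{\max}=\lceil4d\log B\rceil$, and use $\lceil6M\log(J/\zeta)\rceil$ directions for each state.

The trace of $\Sigma$ never exceeds $1$, so $\det\Sigma\le d^{-d}$. Initially $\det\Sigma=(dB^2)^{-d}$. A rejection multiplies the determinant by
\[
\Big(\frac d{d+1}\Big)^d\Big(1+\frac{\phi^\top\Sigma^{-1}\phi}d\Big)>\frac5e>e^{1/2}.
\]
Hence there are at most $4d\log B$ rejections.

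The matrix $\Sigma$ is a convex combination of $I/(dB^2)$ and the matrices $\phi(z)\phi(z)^\top$ with $z\in\cC$. Therefore $\theta^\top\Sigma\theta\le1$ for all $\theta\in P(\cC)$. Let $s$ be a state that is not $R$-good, and put $y_a=\Sigma^{-1/2}\phi(s,a)$. By the Cauchy--Schwarz inequality, some action $a'$ has $\|y_{a'}\|>R$.

Each greedy call maximizes $g^\top y_a$ for a standard Gaussian vector $g$. A standard Gaussian variable exceeds $t\ge0$ with probability at least $e^{-t^2}/3$, as follows from $(t+x)^2\le2t^2+2x^2$. Taking $t=\sqrt{\log M}$ shows that $g^\top y_{a'}>8\sqrt{dL}$ with probability at least $1/(3M)$.

On the other hand, with probability at least $1-e^{-3L}$, every action with $\|y_a\|\le2\sqrt d$ has $g^\top y_a\le8\sqrt{dL}$. If $L=\log|\cA|$, this follows from a union bound, since each action fails with probability at most $e^{-8L}$. If $L=d$, it follows from $\PP(\|g\|>4\sqrt d)\le2^{d/2}e^{-4d}$.

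Since $e^{-3L}\le M^{-3}\le1/(9M)$, each call returns an action with $\|y_a\|^2>4d$ with probability at least $1/(6M)$. So $s$ is accepted with probability at most $\zeta/J$. A union bound over the sequence completes the argument.

\subsection{Analysis of the volume check}

Call $\cC$ \emph{representative} for $\cK$ if, for every $w\in P(\cC)$, the set
\[
E_w=\{\theta\in\cK:\ w^\top x(\theta)>1\}
\]
has volume at most $\vol(\cK)/(4RM)$. This holds initially, when $E_w$ is empty. For a state $s$, let
\[
\cK_s=\{\theta\in\cK:\ \max_a|\theta^\top\phi(s,a)|\le1\}.
\]

\begin{lemma}\label{lem:shift}
If $\cC$ is representative for $\cK$ and $\vol(\cK\setminus\cK_s)\le\vol(\cK)/(4M)$, then $s$ is $R$-good for $\cC$.
\end{lemma}

\begin{proof}
Let $h$ and $h_s$ be the norms with unit balls $\cK$ and $\cK_s$. Then $h\le h_s$ and $h(\theta)=\theta^\top x(\theta)$. If $s$ is not $R$-good, some $w\in P(\cC)$ has $h_s(w)>R$. After shrinking $w$ we may assume $h_s(w)=R$.

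Put $t=3/R$, which is at most $1/4$ because $\log M\le d$. Let $\theta$ be uniform on $(1-2t)\cK$. This body has volume at least $e^{-4td}\vol(\cK)=\vol(\cK)/M$. So for every $u\in\R$ and measurable $E$,
\begin{equation}\label{eq:density}
\PP(\theta+uw\in E)\le M\vol(E)/\vol(\cK).
\end{equation}

The convex function $u\mapsto h(\theta+uw)$ is at most $1-2t$ at $u=0$, and it has subgradient $w^\top x(\theta+uw)$. This subgradient is at most $1$ when $\theta+uw\in\cK\setminus E_w$, and it is always at most $h(w)\le R$. Let $\lambda$ be the length of $\{u\in[0,t]:\theta+uw\in E_w\}$. If $\theta+tw\notin\cK$, then integrating up to the point where the segment leaves $\cK$ gives $2t\le t+R\lambda$, that is, $\lambda\ge t/R$. By~\eqref{eq:density}, $\E\lambda\le t/(4R)$. Markov's inequality gives $\PP(\theta+tw\notin\cK)\le1/4$.

Again by~\eqref{eq:density}, each of $\theta$ and $\theta+tw$ lies in $\cK\setminus\cK_s$ with probability at most $1/4$. So with positive probability both lie in $\cK_s$. In that case $3=h_s(tw)\le h_s(\theta)+h_s(\theta+tw)\le2$, a contradiction.
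\end{proof}

Assume for now that uniform sampling is exact, and use $\lceil128M^2\log(6J/\zeta)\rceil$ points for each state. By Hoeffding's inequality, all empirical fractions are accurate to $1/(16M)$, except with probability $\zeta/3$. On this event every accepted state meets the volume condition of Lemma~\ref{lem:shift}, and every rejection removes at least a $1/(16M)$ fraction of the volume of $\cK$.

Initially $\vol(\cK)=(2B)^d$. The body $\cK$ always contains the unit ball, whose volume is at least $(2/\sqrt d)^d$. Hence there are at most $U=\lceil16Md\log(B\sqrt d)\rceil$ rejections.

To rebuild $\cC$ we use the epsilon-net theorem \citep{hw}. It states that $\cO(\alpha^{-1}(d\log(d/\alpha)+\log(1/\zeta')))$ independent samples from a distribution on $\R^d$ meet every halfspace of probability greater than $\alpha$, except with probability $\zeta'$. Apply it to the law of $x(\theta)$ with $\alpha=1/(4RM)$ and $\zeta'=\zeta/(3U)$, and let $C_{\max}$ be the resulting sample size. If $w\in P(\cC)$, no sampled vector lies in $\{x:w^\top x>1\}$, so this halfspace has probability at most $\alpha$. Thus all core sets in use are representative, except with probability $\zeta/3$. Lemma~\ref{lem:shift} then shows that the check succeeds.

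Finally, consider a convex body that has a separation oracle, contains the unit ball and lies in the ball of radius $B\sqrt d$. It can be sampled to total variation error $\zeta''$ with $\poly(d,\log B,\log(1/\zeta''))$ oracle calls and arithmetic operations \citep{dfk,lv}. We choose $\zeta''$ so that the errors of all samples sum to at most $\zeta/3$.

\subsection{Analysis of the planner}

Take $U$ and $C_{\max}$ from the chosen check with $\zeta=\delta/2$, and set
\[
K=n=\Big\lceil H\log\frac{2H}\epsilon\Big\rceil,\qquad m=\Big\lceil\frac{2H^2}{\epsilon^2}\log\frac{6(U+1)KC_{\max}}\delta\Big\rceil .
\]
Then $\gamma^nH\le\epsilon/2$. The numbers of queries and of checked states are at most $J=(U+1)(KC_{\max}+1)m(n+1)$. Line 5 of Algorithm~\ref{alg:main} is a convex problem that the ellipsoid method solves to accuracy $\epsilon$ in polynomially many operations. This gives the stated costs. It remains to prove that the sub-optimality is at most $26\epsilon RH$.

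\paragraph{The virtual run}
We follow the method of \citet{yin}. A \emph{loop} is the part of the execution from one start of line 3 to the next rejection or to termination. Condition on the history before a loop. This fixes $\cC$ and the set $G$ of $R$-good states.

The virtual run executes lines 3--9 with the same simulator randomness and with no checks. Denote its weights and policies by $\tilde w_k$ and $\tilde\pi_k$. It applies the update~\eqref{eq:update} with the linear function replaced by
\[
\tilde Q_k(s,a)=\begin{cases}\tilde w_k^\top\phi(s,a)&\text{if }s\in G,\\ Q_{\tilde\pi_{k-1}}(s,a)&\text{if }s\notin G.\end{cases}
\]
The action $a^+$ is given by \greedy\ on $G$, and is any maximizer of $\tilde Q_k(s,\cdot)$ elsewhere. Let $p$ be the probability that $\tilde\pi_K$, started at $\rho$, acts in a state outside $G$ during its first $n$ steps.

Call the virtual run \emph{accurate} if two conditions hold.
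\begin{itemize}
\item In every iteration $k$, every estimate $q_z$ is within $\epsilon$ of $Q_{\tilde\pi_{k-1}}(z)$.
\item Either $p\le\epsilon$, or some rollout in line 8 acts outside $G$.
\end{itemize}
The truncation bias of an estimate is at most $\epsilon/2$. By Hoeffding's inequality, a given estimate fails with probability at most $2e^{-m\epsilon^2/(2H^2)}$. The second condition fails with probability at most $e^{-m\epsilon}$. By the choice of $m$, the virtual runs of all loops are accurate except with probability $\delta/2$.

\paragraph{An accurate virtual run is near-optimal}
Fix $k$ and write $\pi=\tilde\pi_{k-1}$. The vector $w_\pi$ is feasible in line 5 and has residuals at most $2\epsilon$. So $\tilde w_k$ has residuals at most $3\epsilon$, and $(\tilde w_k-w_\pi)/(5\epsilon)\in P(\cC)$. By the definition of $G$,
\[
\|\tilde Q_k-Q_\pi\|_\infty\le\epsilon+5\epsilon R\le\eta .
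\]
We now repeat the short argument of \citet{capi}. The threshold in~\eqref{eq:update} ensures that, at every state,
\[
Q_\pi(s,\tilde\pi_k(s))\ge V_\pi(s)\qquad\text{and}\qquad Q_\pi(s,\tilde\pi_k(s))\ge\max_aQ_\pi(s,a)-4\eta .
\]
The first inequality gives $V_{\tilde\pi_k}\ge V_\pi$ by the policy improvement theorem, and hence $V_{\tilde\pi_k}(s)\ge Q_\pi(s,\tilde\pi_k(s))$. The second then gives $\|V^*-V_{\tilde\pi_k}\|_\infty\le\gamma\|V^*-V_\pi\|_\infty+4\eta$. After $K$ iterations,
\begin{equation}\label{eq:virtual}
\|V^*-V_{\tilde\pi_K}\|_\infty\le4\eta H+\epsilon/2 .
\end{equation}

\paragraph{The actual run}
With probability at least $1-\delta$, the check succeeds and all virtual runs are accurate. On this event some loop finishes without a rejection, and in that loop the policies act only in states of $G$.

The action $\pi_k(s)$ depends only on $w_1,\dots,w_k$ and on the calls made at $s$. By induction on $k$, the actual and virtual runs of the final loop therefore have the same rollouts, $w_k=\tilde w_k$, and $\pi_k=\tilde\pi_k$ on $G$. Their rollouts in line 8 also coincide and act only in $G$, so $p\le\epsilon$. Since $\pi_K$ and $\tilde\pi_K$ agree on $G$,
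\[
|V_{\pi_K}(\rho)-V_{\tilde\pi_K}(\rho)|\le pH+\gamma^nH\le\epsilon H+\epsilon/2 .
\]
Together with~\eqref{eq:virtual}, this gives $V^*(\rho)-V_{\pi_K}(\rho)\le(4\eta+2\epsilon)H\le26\epsilon RH$. Substituting the two values of $R$ proves the theorem. \qed

\end{document}
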